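# The Minimum KL Privacy Cost of Linear Queries Equals the Information Rate of Tracking Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A data publisher who must meet accuracy targets for a workload of linear queries needs to know the smallest privacy cost at which this is possible. Among Gaussian mechanisms, the answer is the value of a convex program. Among all mechanisms, that value is known to be nearly right when it is small, but it can be exponentially too large.

We characterize the minimum over all mechanisms, for datasets of unrestricted size, with privacy cost measured by the KL divergence between neighboring outputs. For every workload and every convex, weakly compact accuracy requirement, it *equals* the answer to a question that does not involve privacy: how much information per update is needed to keep the query answers accurate while records are inserted and deleted at random, under the worst update distribution?

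For per-query variance targets we prove three more results. The cost is within a factor 4 of the ordinary, offline rate–distortion function of the running answers. It determines the optimal $\epsilon$ of $(\epsilon,\delta)$-differential privacy within $O(\sqrt{\log(1/\delta)})$ at every privacy level, provided $\delta$ is at most $1/4$ and at most a twentieth of the cost. For counting queries of rank $k$ with targets at least 1, it is within a tight factor $O(\log^2 2k)$ of the information per person needed to describe the answers on a single random dataset. The results are information-theoretic and do not give an efficient optimizer.

## 1 Introduction

Statistical agencies often start from accuracy requirements. Users say how precise each published number has to be, and the agency must work out what this costs in privacy. Xiao, Ding, Wang, Zhang and Kifer [32] called this the *fitness-for-use* problem. For linear queries with per-query variance targets, they found the cheapest correlated Gaussian noise and described its cost to each type of record by a *privacy profile*. They proposed other accuracy measures as future work.

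An agency that finds this cost too high will ask whether some other mechanism is cheaper. Existing lower bounds for general workloads answer this question when the cost is small [10, 25, 26]. However, when accuracy is fixed first, the cost is an output of the problem and need not be small. Under $\rho$-zCDP, the variance of Gaussian noise scales as $1/(2\rho)$, while the general lower bound of Nikolov and Tang [26, Theorem 43] scales as $1/(e^{2\rho}-1)$. At $\rho\approx2.6$, the budget of the 2020 Census redistricting data [1], these expressions differ by a factor of about 35.

The gap is not an artifact of the analysis. Two workloads can have the same Gaussian cost while their true costs differ exponentially (Section 5.1). A different quantity is needed.

We show that the right quantity comes from data compression. Suppose a server holds a database that changes by random insertions and deletions. A remote dashboard must display the workload answers to the required accuracy, and nobody cares about privacy. Let $R(q)$ be the least information per time step that the dashboard must receive when updates have distribution $q$. Let $h(q)$ be the probability that a step contains an update. Our main theorem says that the least KL privacy cost of answering the workload *once, on a static dataset*, is

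$$\kappa^*=\sup_q\frac{R(q)}{h(q)}.$$

The error of an economical dashboard is good privacy noise, and good privacy noise is the error of an economical dashboard.

Throughout, a mechanism must be accurate on datasets of every size. We make the following contributions.

- We prove the identity for every workload and every convex, weakly compact accuracy requirement. This covers variance targets, expected error in any norm, and margins of error accompanied by a moment bound. The same function $R$ determines exactly which privacy profiles are achievable (Theorem 4).
- For variance targets, we show that the compressor may see the entire future at a loss of only a factor 4 (Theorem 5).
- For variance targets no smaller than the squared query coefficients, we show that compressing the answers on one random dataset determines $\kappa^*$ within $O(\log^2 2k)$, where $k$ is the rank. This factor is tight (Theorem 6).
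- For variance targets and $0<\delta\le\min\{1/4,\kappa^*/20\}$, we show that the optimal $\epsilon$ is $\kappa^*+\sqrt{\kappa^*}$ up to a factor $O(\sqrt{\log(1/\delta)})$. There is no dependence on the dimension and no restriction on $\epsilon$ (Theorem 7).

Section 2 gives background, and Section 3 states the privacy and tracking problems. Section 4 discusses earlier work. Section 5 presents the characterizations, and Section 6 the conversions behind them. Section 7 concludes. The proofs are in the appendix.

## 2 Notation and Background

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $x\in\mathbb N^d$ | Dataset, as a vector of counts |
| $W\in\mathbb R^{m\times d}$ | Workload matrix, of rank $k\ge1$ |
| $U=\{\pm e_1,\dots,\pm e_d\}$ | Insertions and deletions of one record |
| $c\in(0,\infty)^m$ | Variance targets |
| $\mathcal F$ | Acceptable error distributions |
| $\mu_u$ | Law of $Z-Wu$ when $Z\sim\mu$ |
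| $\Delta$ | Optimal Gaussian privacy cost |
| $\kappa^*$ | Optimal KL privacy cost over all mechanisms |
| $q$, $h(q)$ | Update distribution on $U\cup\{0\}$, and $1-q(0)$ |

Datasets $x$ and $x+u$ with $u\in U$ are neighbors. A mechanism $M$ maps each dataset to a random vector in $\mathbb R^m$. It may be biased, and its noise may depend on the data. We write $D$, $H$ and $I$ for KL divergence, entropy and mutual information, in nats. We write $Y^t$ for $(Y_1,\dots,Y_t)$, and $\|z\|_P^2$ for $z^TPz$.

**Definition 1** ([8]). $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$.

A factorization $W=LB$ gives the Gaussian mechanism $L(Bx+G)$, where $G$ is standard normal. It meets variance targets $c$ if row $j$ of $L$ has squared norm at most $c_j$. Its privacy cost in the sense of [32] is the largest column norm of $B$. We let $\Delta$ be the least such cost, which is the factorization norm $\gamma_2(\operatorname{diag}(c)^{-1/2}W)$. The optimal Gaussian mechanism is $(\Delta^2/2+\Delta\sqrt{2\ln(1/\delta)},\delta)$-differentially private [4].

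We use the following standard facts [6, 27]. In them, $\xi$ takes finitely many values, $V$ is a vector-valued function of $\xi$, and $G$ is a standard normal vector independent of everything else.

- **(F1)** Both $D(\mu\|\nu)$ and $\sup_E(\mu(E)-e^\epsilon\nu(E))$ are jointly convex and jointly weakly lower semicontinuous. Neither increases under postprocessing.
- **(F2)** $I(\xi;Y)\le\mathbb E\,D(\mathrm{law}(Y\mid\xi)\,\|\,\nu)$ for every $\nu$, with equality for $\nu=\mathrm{law}(Y)$. Applying this conditionally on a random vector $A$ gives
$$I(\xi;V+G)\le I(\xi;A)+\tfrac12\mathbb E\|V-A\|^2.$$
- **(F3)** $I(V;V+G)\ge\frac12\mathbb E\|V-\mathbb E[V\mid V+G]\|^2$. This follows from the I-MMSE formula [14], because the estimation error decreases with the signal-to-noise ratio.
- **(F4)** $I(V;V+G)\le\frac12\ln\det(\mathrm{Id}+\operatorname{Cov}V)$.
- **(F5)** If $Y,Y'$ are independent copies of $V+G$, the differential entropy of $(Y+Y')/\sqrt2$ is at least that of $Y$. This is the entropy power inequality.

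## 3 The Fitness-for-use Problem

We first state the problem for general accuracy requirements and general mechanisms. We then define the tracking problem.

### 3.1 Accuracy Requirements

**Definition 2.** An *accuracy requirement* is a nonempty, convex, weakly compact set $\mathcal F$ of probability distributions on $\mathbb R^m$. A mechanism is *fit* if the law of $M(x)-Wx$ belongs to $\mathcal F$ for every $x\in\mathbb N^d$.

Variance targets correspond to
$$\mathcal F(c)=\{\mu:\ \mathbb E_\mu Z_j^2\le c_j\text{ for all }j\}.$$
More generally, any feasible finite list of constraints $\mathbb E\,\ell_j(Z)\le c_j$ qualifies if the $\ell_j$ are nonnegative and lower semicontinuous and their sum tends to infinity with $\|z\|$. One example is a bound on $\mathbb E\|Z\|_\infty$. Another is a list of margins of error $\Pr[|Z_j|>b_j]\le0.1$ together with an arbitrarily loose bound on $\mathbb E\|Z\|$.

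### 3.2 Measuring Privacy

**Definition 3.** The *KL privacy profile* of $M$ is the vector with entries
$$\pi_u(M)=\sup\{D(M(x)\,\|\,M(x+u)):\ x,\,x+u\in\mathbb N^d\},\qquad u\in U.$$
The *KL privacy cost* of $M$ is $\max_u\pi_u(M)$.

For a Gaussian mechanism, $\pi_{\pm e_i}$ is half of the $i$-th entry of the profile in [32]. The KL cost is the worst-case expected privacy loss, so it gives the growth rate of $\epsilon$ under repeated use [2]. It is at most $\rho$ under $\rho$-zCDP and at most $\epsilon$ under pure differential privacy. Lower bounds on it therefore apply to both.

**Problem 1 (Fitness-for-use).** Given $W$ and $\mathcal F$, find the profiles achievable by fit mechanisms, and the infimum $\kappa^*$ of their KL privacy costs.

We write $\kappa^*(c)$ when $\mathcal F=\mathcal F(c)$. A known averaging argument [2, 3] reduces the problem to additive noise.

**Theorem 1.** *For every fit mechanism $M$ there is $\mu\in\mathcal F$ such that the mechanism $Wx+Z$, with $Z\sim\mu$, has profile $D(\mu_u\|\mu)\le\pi_u(M)$. It is also $(\epsilon,\delta)$-differentially private whenever $M$ is.*

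Under variance targets we may center $Z$, so requiring unbiased answers costs nothing.

### 3.3 The Tracking Problem

Let $q$ be a distribution on $U\cup\{0\}$ with $h(q)>0$, where $0$ denotes an idle step. Let $\xi_1,\xi_2,\dots$ be independent with law $q$, and put
$$S_t=W(\xi_1+\dots+\xi_t).$$
This is the change in the answers since a known initial dataset.

**Definition 4.** A *code* of horizon $T$ is a sequence $A^T$ of random vectors in $\mathbb R^m$, jointly distributed with $\xi^T$.

- Its *rate* is $I(\xi^T;A^T)/T$.
- Its *error law* is the law of $A_\tau-S_\tau$ at an independent uniform time $\tau\in\{1,\dots,T\}$. The code is *fit* if this law belongs to $\mathcal F$.
- It is *causal* if, for every $t$, the updates after time $t$ are independent of $(\xi^t,A^t)$.

**Problem 2 (Tracking).** Find $R(q)$, the lower limit as $T\to\infty$ of the infimum of the rates of fit causal codes. Find also $R_{\rm off}(q)$, defined in the same way without causality.

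Codes have no privacy constraint and may be deterministic. Any protocol that sends $bT$ bits in $T$ steps has rate at most $b\ln2$.

## 4 Related Work

The matrix mechanism [20] optimizes total error, and Xiao et al. [32] optimize per-query error. Exactly optimal Gaussian noise is now known for marginals and product queries [19, 33]. These results compare Gaussian mechanisms with each other.

Comparisons with arbitrary mechanisms were developed by Hardt and Talwar [15], Bhaskara et al. [3], and Nikolov, Talwar and Zhang [25]. The closest results to ours are those of Edmonds, Nikolov and Ullman [10] and Nikolov and Tang [26]. They characterize error by factorization norms when the privacy parameters are small. Theorem 2 is a version of their argument, and Theorem 7 is essentially known when $\kappa^*\le1$. Theorem 6 plays the role, at all privacy levels, of the comparison between spectral lower bounds and Gaussian noise in [22, 25].

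Exactly optimal non-Gaussian noise is known for a single query in several settings. Examples are the geometric mechanism [12] and the cactus mechanism of Alghamdi et al. [2], which minimizes the KL cost for a real-valued query. Wei et al. [31] study additive noise under Euclidean sensitivity. These works do not treat general workloads.

It is well known that privacy limits mutual information [4, 24], and this is the easy half of Theorem 6. Wang, Ying and Zhang [30] relate privacy to rate–distortion for releasing a database under Hamming distortion. Feldman and Xiao [11] characterize purely private learning by one-way communication. Hegazy et al. [16] design quantizers whose error is a prescribed privacy noise. Our conversion instead starts from an arbitrary code, about which only the rate and accuracy are known.

Causal rate–distortion goes back to Gorbunov and Pinsker [13]. The entropy bookkeeping in Theorem 9 is familiar from control under communication constraints [18, 29]. It is also a discrete relative of the Mayer-Wolf–Zakai formula linking Shannon and Fisher information [23]. Theorem 5 uses the link between information and filtering error [7, 14], and Theorem 6 uses the tree from continual counting [5, 9]. Keeping an error distribution stationary, as Algorithm 1 does, is also a technique in online discrepancy [21, 28]. To our knowledge, the identity between optimal privacy cost and tracking rate is new.

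## 5 Theoretical Analysis

We first show what the Gaussian cost can and cannot tell us. We then give the exact characterization and its consequences.

### 5.1 Analytical Case Study

**Theorem 2.** *For variance targets, $\kappa^*\le\Delta^2/2\le\kappa^*e^{\kappa^*}$.*

Thus Gaussian noise is nearly optimal when its cost is small. To see what happens otherwise, take two workloads of $m$ queries with coefficients $\pm1$, where $m$ is a power of two. The columns of $W_{\rm cube}$ are all $2^m$ sign vectors, so its rows are the one-way marginals of $m$ binary attributes. The workload $W_{\rm Had}$ is an $m\times m$ Hadamard matrix.

**Theorem 3.** *With all variance targets equal to 1, both workloads have $\Delta^2=m$. For $W_{\rm cube}$ we have $m/4\le\kappa^*\le m/2$. For $W_{\rm Had}$ we have $\kappa^*=(1+o(1))\ln m$.*

Both extremes of Theorem 2 therefore occur, and no function of $\Delta$ approximates $\kappa^*$ well.

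### 5.2 The Exact Characterization

The two problems are linked by
$$\Phi_q(\mu)=I(\xi;\,Z-W\xi),\qquad Z\sim\mu\text{ and }\xi\sim q\text{ independent}.$$
For privacy, this is the information that the noise fails to hide about one random record. For tracking, it is the amount by which one update increases the dashboard's uncertainty. In the long run the server must remove that uncertainty as quickly as it accumulates.

**Theorem 4 (Main theorem).** *Let $W$ be any workload and $\mathcal F$ any accuracy requirement. For every $q$,*
$$R(q)=\min_{\mu\in\mathcal F}\Phi_q(\mu).$$
*For every $a\in[0,\infty)^U$, the following are equivalent.*

1. *Some fit mechanism has $\pi_u\le a_u$ for all $u\in U$.*
2. *$R(q)\le\sum_{u\in U}q(u)a_u$ for every $q$.*

*In particular, $\kappa^*=\sup_qR(q)/h(q)$. If this value is finite, an additive mechanism attains it.*

So whenever a proposed profile is infeasible, there is an update distribution whose answers cannot be tracked at the corresponding rate.

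### 5.3 Offline Compression

Causality is essential in the proof of Theorem 4. For variance targets, however, it changes the answer by at most a constant factor.

**Theorem 5.** *For variance targets, let $\kappa_{\rm off}=\sup_qR_{\rm off}(q)/h(q)$. Then*
$$\kappa_{\rm off}\le\kappa^*\le4\kappa_{\rm off}.$$

For example, suppose that for each $q$, long histories of running answers can be stored to the target accuracy with $b$ bits per expected update. Then an unbiased fit mechanism with KL cost at most $4b\ln2$ exists.

### 5.4 Compressing a Single Dataset

We can also remove time from the problem. If $q$ is supported on $\{0,e_1,\dots,e_d\}$, then $S_n$ is the answer vector of a random population of expected size $nh(q)$. Define
$$\kappa_{\rm stat}=\sup_{n,q}\ \frac{1}{nh(q)}\inf\big\{I(\xi^n;A):\ \mathbb E(A-S_n)_j^2\le c_j\text{ for all }j\big\},$$
where the supremum is over such $q$ and all $n\ge1$. This is the information per person that any accurate release must reveal about the worst such population.

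**Theorem 6.** *Suppose the variance targets satisfy $W_{ji}^2\le c_j$ for all $i,j$. With $\Lambda=23+\frac32\log_2k$,*
$$\kappa_{\rm stat}\le\kappa^*\le128\,\Lambda^2\,\kappa_{\rm stat}.$$
*For prefix sums with suitable such targets, $\kappa^*=\Omega(\log^2k)\,\kappa_{\rm stat}$.*

The hypothesis holds for counting queries with targets at least 1. For these, the mutual information argument against a population of independent people is a nearly complete lower bound method at every privacy level.

### 5.5 Approximate Differential Privacy

Let $\epsilon^*(\delta)$ be the infimum of the $\epsilon\ge0$ for which a fit $(\epsilon,\delta)$-differentially private mechanism exists. An individual such mechanism can have infinite KL cost. The optimal values are nevertheless closely related.

**Theorem 7.** *For variance targets and $0<\delta\le\min\{1/4,\kappa^*/20\}$,*
$$\frac{\kappa^*+\sqrt{\kappa^*}}{10}\ \le\ \epsilon^*(\delta)\ \le\ 40\big(\kappa^*+\sqrt{\kappa^*}\big)\sqrt{\ln(1/\delta)}.$$

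For large costs, both directions use sums of independent noises. For the lower bound, a record that one noise vector fails to hide is split in half and passed to two smaller noise vectors. The resulting branching process dies out, and the total variance only doubles. For the upper bound, a record is divided among those of many noise vectors that hide it well.

Together with Theorems 4 and 5, this characterizes $\epsilon^*(\delta)$ by compression. The remaining gap is the same $\sqrt{\log(1/\delta)}$ factor as in the theory for small $\epsilon$.

## 6 Algorithms

This section gives the conversions that prove Theorems 4 and 5.

### 6.1 From Noise to a Tracker

After each real update, the server reports a decoy update that explains the current error equally well.

**Algorithm 1: Track$(\mu,q)$**

1. Draw $Z_0\sim\mu$ independently of the stream, and set $A_0=Z_0$.
2. For $t=1,\dots,T$:
   - Set $Y_t=Z_{t-1}-W\xi_t$.
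   - Using fresh randomness, draw $\xi'_t$ from the conditional law of $\xi$ given $Z-W\xi=Y_t$, where $(Z,\xi)\sim\mu\otimes q$.
   - Set $Z_t=Y_t+W\xi'_t$ and output $A_t=A_{t-1}+W\xi'_t$.

**Theorem 8.** *Algorithm 1 is a causal code of rate at most $\Phi_q(\mu)$, and $A_t-S_t\sim\mu$ for every $t$.*

### 6.2 From a Tracker to Noise

In the other direction, we run a code on simulated updates and add its error to the real answers. The code never sees the real data.

**Algorithm 2: Release$(x)$**

1. Run a causal code of horizon $T$ on a simulated stream with law $q$.
2. Choose $\tau$ uniformly from $\{1,\dots,T\}$ and set $Z=A_\tau-S_\tau$.
3. Draw $N$ with $\Pr[N=n]=2^{-n-1}$ for $n\ge0$, and draw $N$ fresh steps $\zeta_1,\dots,\zeta_N\sim q$.
4. Output $Wx+Z-W(\zeta_1+\dots+\zeta_N)$.

**Theorem 9.** *Let a causal code have horizon $T$, rate $r$ and error law $\mu$. Put $\eta_T=d\ln(2T+3)/T$. Then*
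$$\Phi_q(\mu)\le r+\eta_T,$$
*and the profile of Algorithm 2 satisfies*
$$\sum_{u\in U}q(u)\pi_u\le r+\eta_T+h(q)\ln2.$$
*For counting queries, $d$ may be replaced by $k$ in $\eta_T$.*

Algorithm 2 bounds only a $q$-average of the profile, and its third step adds some error. The proof of Theorem 4 omits that step, lets $h(q)$ tend to 0, and uses convex duality to control every entry of the profile.

### 6.3 From an Offline Code to a Tracker

For Theorem 5, we observe $Y_t=P^{1/2}S_t+G_t$, with $P$ diagonal and $G_t$ standard normal, and output $A_t=\mathbb E[S_t\mid Y^t]$. A good offline code certifies that these observations carry little information. By (F3), they can carry little information only if the filter is accurate. The offline code itself is never run.

The following observation is not used in the proofs, but it relates this filter to [32]. If $S_t$ were a Brownian motion with covariance $Q$, observed continuously, the filter would be the Kalman–Bucy filter. Its steady-state error covariance solves $\Sigma P\Sigma=Q$. This is also the stationarity condition for $\operatorname{tr}(Q\Sigma^{-1})+\operatorname{tr}(P\Sigma)$, the Lagrangian of the Gaussian fitness-for-use program. In this sense the Gaussian solution is what one obtains by ignoring that records are discrete.

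## 7 Conclusions and Future Work

For linear queries on datasets of unrestricted size, the least KL privacy cost of meeting a convex, weakly compact accuracy requirement equals the information per update needed to maintain that accuracy under the worst update distribution. For variance targets, ordinary lossy compression gives the same answer within a factor 4.

Three questions remain. First, we do not give an efficient way to compute $\kappa^*$ or to sample optimal noise. Second, for variance targets and large $\kappa^*$, we do not know whether $O(\kappa^*)$-zCDP is always achievable. Third, our lower bounds use large datasets, and an exact characterization under a bound on the dataset size is open.

## Appendix A. Proofs from Section 3

**Proof of Theorem 1.** Let $\nu^x\in\mathcal F$ be the law of $M(x)-Wx$. Subtracting $W(x+u)$ from both outputs gives
$$D(M(x)\,\|\,M(x+u))=D((\nu^x)_u\,\|\,\nu^{x+u}).$$
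In particular, additive noise $\mu$ has profile $D(\mu_u\|\mu)$.

Let $\mu^n$ and $\mu^{n,u}$ be the averages of $\nu^x$ and of $\nu^{x+u}$ over $x\in\{1,\dots,n\}^d$. Both lie in $\mathcal F$, and their total variation distance is at most $1/n$. By convexity, $D((\mu^n)_u\|\mu^{n,u})\le\pi_u(M)$.

Along a subsequence, $\mu^n$ converges weakly to some $\mu\in\mathcal F$, and then so does each $\mu^{n,u}$. Lower semicontinuity gives $D(\mu_u\|\mu)\le\pi_u(M)$. The same argument applies to the second divergence in (F1). ∎

## Appendix B. Proofs from Section 6

We give these proofs next because Section 5 depends on them. Write $\bar\mu=\sum_{u\in U\cup\{0\}}q(u)\mu_u$, where $\mu_0=\mu$. By (F2),
$$\Phi_q(\mu)=\sum_{u\in U\cup\{0\}}q(u)D(\mu_u\|\bar\mu)\ \le\ \sum_{u\in U}q(u)D(\mu_u\|\mu).\tag{1}$$
By (F1) and the equality in (1), $\Phi_q$ is convex and weakly lower semicontinuous.

**Proof of Theorem 8.** The code is causal by construction, and induction gives $A_t-S_t=Z_t$.

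Suppose $Z_{t-1}\sim\mu$. Since $Z_{t-1}$ is independent of $\xi_t$, the pair $(Y_t,\xi_t)$ has the law of $(Z-W\xi,\xi)$. By the choice of $\xi'_t$, so does $(Y_t,\xi'_t)$. Hence $Z_t=Y_t+W\xi'_t\sim\mu$ and $I(\xi'_t;Y_t)=\Phi_q(\mu)$.

The outputs are a function of $Z_0$ and the decoys, and $Z_0$ is independent of $\xi^T$. Therefore
$$I(\xi^T;A^T)\le I(\xi^T;\xi'^T\mid Z_0)\le I(\xi^T,Z_0;\xi'^T).$$
Given $\xi^T$, $Z_0$ and the earlier decoys, $Y_t$ is determined, and the law of $\xi'_t$ depends only on $Y_t$. The chain rule bounds the last expression by
$$\sum_{t=1}^T\big(H(\xi'_t)-H(\xi'_t\mid Y_t)\big)=T\,\Phi_q(\mu).\qquad∎$$

**Proof of Theorem 9.** Append an independent update $\xi_{T+1}$, and let $\mu^t$ be the law of $A_t-S_t$.

*Step 1: each update adds uncertainty.* By causality, $\xi_{t+1}$ is independent of $(S_t,A^t)$. Thus $H(S_t\mid A^t)=H(S_{t+1}\mid A^t,\xi_{t+1})$, and
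$$\begin{aligned}
H(S_{t+1}\mid A^t)-H(S_t\mid A^t)&=I(\xi_{t+1};S_{t+1}\mid A^t)\\
&=I(\xi_{t+1};S_{t+1},A^t)\\
&\ge I(\xi_{t+1};A_t-S_{t+1})=\Phi_q(\mu^t).
\end{aligned}$$

*Step 2: the code must remove it.* By the chain rule,
$$\begin{aligned}
rT&\ge\sum_{t=1}^TI(S_t;A_t\mid A^{t-1})=\sum_{t=1}^T\big(H(S_t\mid A^{t-1})-H(S_t\mid A^t)\big)\\
&=\sum_{t=1}^T\big(H(S_{t+1}\mid A^t)-H(S_t\mid A^t)\big)+H(S_1)-H(S_{T+1}\mid A^T)\\
&\ge\sum_{t=1}^T\Phi_q(\mu^t)-H(S_{T+1})\ \ge\ T\,\Phi_q(\mu)-H(S_{T+1}).
\end{aligned}$$
The last inequality is convexity. The vector $S_{T+1}$ takes at most $(2T+3)^d$ values. For counting queries it is determined by $k$ of its coordinates, so it takes at most $(2T+3)^k$ values. This proves the first bound.

*Step 3: the profile.* Let $\nu$ be the law of the noise in Algorithm 2. It is obtained by adding an independent vector to $Z$, so $\Phi_q(\nu)\le\Phi_q(\mu)$. Since $N$ is geometric, $\nu=\frac12\mu+\frac12\bar\nu\ge\frac12\bar\nu$. Hence $D(\nu_u\|\nu)\le D(\nu_u\|\bar\nu)+\ln2$. Multiply by $q(u)$, sum over $u\in U$, and use the equality in (1). ∎

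## Appendix C. Proofs from Section 5

### C.1 The Case Study

**Proof of Theorem 2.** The optimal Gaussian mechanism has KL cost at most $\Delta^2/2$, which gives the first inequality.

For the second, let $\mu\in\mathcal F(c)$. Let $f$ and $f_u$ be the densities of $\mu$ and $\mu_u$ with respect to a common finite measure. Let $\alpha_u$ be the measure with density $\sqrt{ff_u}$, which does not depend on the choice of common measure. Translating $\alpha_u$ by $Wu$ gives $\alpha_{-u}$. These two measures therefore have the same mass $\theta_u$, and
$$\int z\,d\alpha_{-u}-\int z\,d\alpha_u=\theta_u\,Wu.$$
If $\theta=\min_u\theta_u>0$, this is a factorization through $L^2$:
$$W_{ji}=\Big\langle z_j\sqrt f,\ \big(\sqrt{f_{-e_i}}-\sqrt{f_{e_i}}\big)/\theta_{e_i}\Big\rangle.$$
The first vector has squared norm at most $c_j$. Since $\|\sqrt{f_u}-\sqrt f\|^2=2(1-\theta_u)$, the triangle inequality gives
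$$\Delta^2\le8(1-\theta)/\theta^2.\tag{2}$$

Now suppose $D(\mu_u\|\mu)\le\kappa$ for all $u$. Then also $D(\mu\|\mu_u)=D(\mu_{-u}\|\mu)\le\kappa$. Jensen's inequality gives $\theta\ge e^{-\kappa/2}$. Integrating $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ with $a=f_u$ and $b=f$ gives $8(1-\theta)\le2\kappa$. So $\Delta^2\le2\kappa e^\kappa$. By Theorem 1, this applies to every $\kappa>\kappa^*$. ∎

**Proof of Theorem 3.** Independent unit noise on each query shows that $\Delta^2\le m$ for both workloads. The trace norm bound gives $\gamma_2(W_{\rm Had})\ge\|W_{\rm Had}\|_{\rm tr}/m=\sqrt m$. The columns of $W_{\rm Had}$ are among those of $W_{\rm cube}$, so $\Delta^2=m$ in both cases.

For $W_{\rm cube}$, let $q$ be uniform on insertions, so that $s=W\xi$ has independent fair signs. For $\mu\in\mathcal F(c)$ and $Y=Z-s$,
$$\Phi_q(\mu)\ge\sum_jI(s_j;Y_j)\ge\frac12\sum_j\mathbb E\big(\mathbb E[s_j\mid Y_j]\big)^2\ge\frac12\sum_j\frac1{1+\operatorname{Var}Z_j}\ge\frac m4.$$
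The first three inequalities use independence, Pinsker's inequality and the best linear estimator. By (1) and Theorem 1, $\kappa^*\ge m/4$. Theorem 2 gives $\kappa^*\le m/2$.

For $W_{\rm Had}$, add to each count independent integer noise with probabilities proportional to $(8m)^{-|z|}$, and then multiply by $W_{\rm Had}$. Each noise variable has variance $\frac{2/(8m)}{(1-1/(8m))^2}\le1/m$. The mechanism is therefore fit, and it is $\ln(8m)$-differentially private. So $\kappa^*\le\ln(8m)$. Theorem 2 gives $\kappa^*e^{\kappa^*}\ge m/2$, and the claim follows. ∎

### C.2 The Main Theorem

**Proof of Theorem 4.** The minimum of $\Phi_q$ over $\mathcal F$ exists by compactness. Theorem 8 shows that $R(q)$ is at most this minimum. Theorem 9 shows that it is at least this minimum, since $\eta_T\to0$.

*Statement 1 implies statement 2.* Theorem 1 gives $\mu\in\mathcal F$ with $D(\mu_u\|\mu)\le a_u$ for all $u$. By (1), $R(q)\le\Phi_q(\mu)\le\sum_uq(u)a_u$.

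*Statement 2 implies statement 1.* Let
$$K=\{b\in\mathbb R^U:\ \text{some }\mu\in\mathcal F\text{ has }D(\mu_u\|\mu)\le b_u\text{ for all }u\}.$$
This set lies in the nonnegative orthant and is closed under increasing coordinates. It is convex and closed, by (F1) and the assumptions on $\mathcal F$. We must show that $a\in K$.

Let $p$ be a distribution on $U$ with full support. For $0<h\le1$, let $q_h$ give mass $1-h$ to $0$ and mass $hp(u)$ to $u$. Let $\mu^h\in\mathcal F$ minimize $\Phi_{q_h}$. Dropping the term $u=0$ from the equality in (1) gives
$$\sum_{u\in U}p(u)\,D\Big(\mu^h_u\ \Big\|\ (1-h)\mu^h+h\sum_{v\in U}p(v)\mu^h_v\Big)\le\frac{R(q_h)}h\le\langle p,a\rangle.$$
Let $h\to0$ along a sequence on which $\mu^h\to\mu\in\mathcal F$. The second argument of $D$ also converges to $\mu$. Lower semicontinuity gives $\sum_up(u)D(\mu_u\|\mu)\le\langle p,a\rangle$. All these divergences are finite, so $K$ is nonempty and
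$$\inf_{b\in K}\langle p,b\rangle\le\langle p,a\rangle\quad\text{for every strictly positive }p.\tag{3}$$

If $a\notin K$, strict separation gives a vector $p$ with $\langle p,a\rangle<\inf_{b\in K}\langle p,b\rangle$. We have $p\ge0$, because $K$ is closed under increasing coordinates. Adding a small positive constant to each coordinate of $p$ preserves the strict inequality, because $K$ lies in the nonnegative orthant. This contradicts (3).

Hence $a\in K$, and an additive mechanism has profile at most $a$. Taking $a$ constant gives the formula for $\kappa^*$. ∎

### C.3 Offline Compression

We need two lemmas about variance targets. Write $v_j(\mu)=\mathbb E_\mu Z_j^2$.

**Lemma 1.** $\kappa^*(c)\le2\kappa^*(2c)$.

*Proof.* Take two independent centered copies $Z,Z'$ of optimal noise for targets $2c$. Their average meets targets $c$. Subtracting $Wu$ from both copies subtracts $Wu$ from the average. By postprocessing, the KL cost at most doubles. ∎

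**Lemma 2.** *Fix $q$ and $r$. Suppose that for every probability vector $p\in\mathbb R^m$ there are causal codes of arbitrarily long horizon and rate at most $r$ whose error laws have finite second moments and satisfy $\sum_jp_jv_j/c_j\le1$. Then $R(q)\le r$ for targets $c$.*

*Proof.* Fix $\eta>0$. Consider the vectors $(v_j(\mu)/c_j)_j$, where $\mu$ has finite second moments and $\Phi_q(\mu)\le r+\eta$. They form a convex set $C$. By Theorem 9, for every $p$ there is $v\in C$ with $\langle p,v\rangle\le1$.

If $C$ missed the open set $\{v:\max_jv_j<1+\eta\}$, separation would give a probability vector $p$ with $\langle p,v\rangle\ge1+\eta$ on all of $C$. So some $\mu\in\mathcal F((1+\eta)c)$ has $\Phi_q(\mu)\le r+\eta$. A weak limit point as $\eta\to0$ lies in $\mathcal F(c)$ and has $\Phi_q\le r$. Apply Theorem 4. ∎

**Proof of Theorem 5.** The first inequality follows from Theorem 4 and $R_{\rm off}\le R$.

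For the second, fix $q$, a number $r>R_{\rm off}(q)$ and a probability vector $p$. Put $P=2r\operatorname{diag}(p_j/c_j)$. For arbitrarily large $T$ there is a fit code $\hat A^T$ of rate at most $r$. With independent standard normal vectors $G_t$, define
$$Y_t=P^{1/2}S_t+G_t,\qquad A_t=\mathbb E[S_t\mid Y^t].$$
The code $A^T$ is causal and bounded. Applying (F2) to the whole trajectory gives
$$I(\xi^T;Y^T)\le I(\xi^T;\hat A^T)+\frac12\sum_t\mathbb E\|S_t-\hat A_t\|_P^2\le2rT.$$
So $A^T$ has rate at most $2r$.

Let $\mu$ be its error law. The chain rule and (F3), applied conditionally on $Y^{t-1}$, give
$$2rT\ge\sum_tI(S_t;Y_t\mid Y^{t-1})\ge\frac12\sum_t\mathbb E\|S_t-A_t\|_P^2=rT\sum_jp_j\frac{v_j(\mu)}{c_j}.$$
By Lemma 2, the causal rate for targets $2c$ is at most $2r$. Letting $r$ decrease to $R_{\rm off}(q)$ and applying Theorem 4 gives $\kappa^*(2c)\le2\kappa_{\rm off}$. Lemma 1 completes the proof. ∎

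### C.4 A Single Dataset

**Proof of Theorem 6.** *The lower bound.* Let $M$ be optimal, and put $A=M(\xi_1+\dots+\xi_n)$. Independence of the $\xi_t$ gives
$$I(\xi^n;A)\le\sum_tI\big(\xi_t;A\mid(\xi_s)_{s\ne t}\big).$$
Apply (F2) to each term, taking as reference the output law on the dataset without $\xi_t$. Each term is then at most $h(q)\kappa^*$. Hence $\kappa_{\rm stat}\le\kappa^*$.

*The upper bound.* Rescale the rows so that every $c_j=1$. Write $\kappa=\kappa^*$, $\sigma=\kappa_{\rm stat}$ and $\omega=\max_{i,j}W_{ji}^2\in(0,1]$. Since $\omega\le\Delta^2$, Theorem 2 gives $0<\kappa<\infty$. It also gives $\omega\le6\kappa$ when $\kappa\le1$, and this inequality is immediate when $\kappa>1$.

Fix any update distribution $q$ and any probability vector $p$. Write $h=h(q)$ and $P=\operatorname{diag}(p)$, and define
$$\Psi(n,\gamma)=I\big(\xi^n;\ \sqrt\gamma\,P^{1/2}S_n+G\big).$$

*Step 1: two bounds on $\Psi$.* Write $S_n=S_n^+-S_n^-$, separating insertions from deletions. Each part is the answer vector of a random population, and their expected sizes add up to $nh$. Describe the two parts separately, with independent randomness, as in the definition of $\sigma$. The total information is at most $nh\sigma$, up to an arbitrarily small slack. The difference of the two descriptions has mean squared error at most 4 on each query. By (F2),
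$$\Psi(n,\gamma)\le nh\sigma+2\gamma.$$
By (F5), $\Psi(n,2\gamma)\le\Psi(2n,\gamma)$. Applying this $a$ times gives
$$\Psi(n,\gamma)\le2^anh\sigma+2\gamma/2^a\quad\text{for every integer }a\ge0.\tag{4}$$
The covariance of $P^{1/2}S_n$ has rank at most $k$ and trace at most $nh\omega$. So (F4) gives
$$\Psi(n,\gamma)\le\frac k2\ln\Big(1+\frac{\gamma nh\omega}k\Big).\tag{5}$$

*Step 2: a causal code.* Put $\lambda=h\kappa$. For each dyadic time interval $B\subseteq\{1,\dots,T\}$, let
$$S_B=W\sum_{t\in B}\xi_t,\qquad Y_B=\sqrt{\lambda|B|}\,P^{1/2}S_B+G_B,$$
with independent standard normal $G_B$. Let $A_t$ be the sum of $\mathbb E[S_B\mid Y_B]$ over the intervals in the binary decomposition of $\{1,\dots,t\}$. This code is causal and bounded.

The $Y_B$ are conditionally independent given the stream, and at most $T/2^l$ intervals have length $2^l$. So the rate is at most
$$J=\sum_{l\ge0}J_l,\qquad J_l=2^{-l}\,\Psi(2^l,\lambda2^l).$$
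The intervals in one decomposition are disjoint and have distinct lengths. Their estimation errors are therefore independent, and each has mean zero. By (F3), an interval of length $2^l$ contributes at most $2J_l/\lambda$ to the weighted squared error. Thus
$$\mathbb E\|A_t-S_t\|_P^2\le2J/\lambda.$$

*Step 3: few levels matter.* Put $s_l=\omega h2^l$. Use (5), the inequality $\ln(1+y)\le\min\{y,4y^{1/4}\}$, and $\omega\le6\kappa$. They give
$$J_l\le\lambda\min\Big\{\frac{s_l}2,\ \frac{2(k\omega/\kappa)^{3/4}}{\sqrt{s_l}}\Big\}\le\lambda\min\Big\{\frac{s_l}2,\ \frac{8k^{3/4}}{\sqrt{s_l}}\Big\}.$$
By summing geometric series, the levels with $s_l\le1/16$ contribute at most $\lambda/16$. So do the levels with $s_l\ge2^{18}k^{3/2}$.

At most $\Lambda$ levels remain. For these, use (4) with $16\Lambda\le2^a<32\Lambda$, which gives $J_l\le32\Lambda h\sigma+\lambda/(8\Lambda)$. Altogether,
$$J\le\lambda/4+32\Lambda^2h\sigma.$$

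Suppose $128\Lambda^2\sigma\le\kappa$. Then $J\le\lambda/2$, so the code has rate at most $h\kappa/2$ and weighted error at most 1. This holds for all $p$ and $q$. Lemma 2 and Theorem 4 then give $\kappa\le\kappa/2$, a contradiction.

*Tightness.* Take prefix sums on $d\ge3$ cells, so that $k=d$, with common target $c=(\ln d)^2$. The factorization norm of this workload is $\Theta(\log d)$ [22]. Hence $\Delta=\Theta(1)$, and $\kappa^*=\Theta(1)$ by Theorem 2. It remains to show $\kappa_{\rm stat}=O(1/c)$.

Consider a population of expected size $y$. If $y\le c$, the constant answer $\mathbb E S_n$ meets the targets and carries no information. Otherwise, scan the cells from left to right. Repeatedly remove the longest initial interval of expected count at most $c/4$, or a single cell if there is no such interval. Any two consecutive intervals have total expected count above $c/4$, so there are $O(y/c)$ intervals.

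Report the cumulative count at each right endpoint, rounded to the nearest multiple of $\sqrt c$. Answer a prefix by the last report within it, or zero if there is none, plus the expected count of its remaining cells. Rounding and the remaining cells each contribute root mean squared error at most $\sqrt c/2$, so the targets are met.

Across an interval of expected count $y_i$, the reports change by $\sqrt c$ times an integer with standard deviation at most $1+\sqrt{y_i/c}$. This integer has entropy $O(1+y_i/c)$. The total entropy is $O(y/c)$, as required. ∎

### C.5 Approximate Differential Privacy

**Proof of Theorem 7.** *The lower bound.* Suppose a fit $(\epsilon,\delta)$-differentially private mechanism exists. By Theorem 1, there is a centered $\mu\in\mathcal F(c)$ with $\mu_u(E)\le e^\epsilon\mu(E)+\delta$ for all $u\in U$ and all $E$. Using $-u$ and translating gives the reverse inequality.

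**Case 1: $\epsilon\le1$.** By [17], such a pair $(\mu_u,\mu)$ is a common postprocessing of the distribution
$$\Big(\delta,\ \frac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \frac{1-\delta}{1+e^\epsilon},\ 0\Big)$$
and its reversal. The affinity $\int\sqrt{ff_u}$ cannot decrease under postprocessing. In the notation of (2), this gives $\theta\ge(1-\delta)/\cosh(\epsilon/2)$. Hence $\theta\ge0.66$ and $1-\theta\le\delta+\epsilon^2/8$, and
$$\kappa^*\le\Delta^2/2\le10\delta+2\epsilon^2.$$
Since $\delta\le\kappa^*/20$, we get $\kappa^*\le4\epsilon^2$. So $\kappa^*+\sqrt{\kappa^*}\le6\epsilon$.

**Case 2: $\epsilon>1$.** Let $\nu^0$ be the standard normal law on $\mathbb R^m$. Let $\nu^{n+1}$ be the law of $Z+(V+V')/2$, where $Z\sim\mu$ and $V,V'\sim\nu^n$ are independent. Then $v_j(\nu^{n+1})\le c_j+v_j(\nu^n)/2$, so $\limsup_nv_j(\nu^n)\le2c_j$.

Fix $u$ and put $w=Wu$. The measure $g=\min\{\mu_u,e^\epsilon\mu\}$ has mass $1-\beta$ for some $\beta\le\delta$. Using $Z$ and extra randomness, define an event "good" on which $Z-w$ has sub-probability law $g$. Form the triple
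$$(Z-w,\ V,\ V')\ \text{ if good},\qquad(Z,\ V-w,\ V'-w)\ \text{ otherwise}.$$
The map $(z,v,v')\mapsto z+(v+v')/2$ sends the law of this triple to $\nu^{n+1}_u$. It sends $\mu\otimes\nu^n\otimes\nu^n$ to $\nu^{n+1}$.

Conditionally on the good event, the first coordinate has density at most $e^\epsilon/(1-\beta)$ with respect to $\mu$. Conditionally on its complement, that density is at most $1/\beta$. In both cases the three coordinates are conditionally independent. Convexity and postprocessing give
$$\begin{aligned}
D(\nu^{n+1}_u\|\nu^{n+1})&\le(1-\beta)\Big(\epsilon+\ln\frac1{1-\beta}\Big)+\beta\Big(\ln\frac1\beta+2D(\nu^n_u\|\nu^n)\Big)\\
&\le\epsilon+\ln2+\tfrac12D(\nu^n_u\|\nu^n),
\end{aligned}$$
where the second summand of the first line is absent if $\beta=0$.

The divergence is finite for $n=0$, so its upper limit is at most $2(\epsilon+\ln2)$. A weak limit point of the $\nu^n$ therefore shows that $\kappa^*(2c)\le2(\epsilon+\ln2)$. By Lemma 1, $\kappa^*\le4(\epsilon+\ln2)\le7\epsilon$. So $\kappa^*+\sqrt{\kappa^*}\le10\epsilon$.

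*The upper bound.* Write $\kappa=\kappa^*$. If $\kappa\le1$, Theorem 2 gives $\Delta^2\le6\kappa$. The Gaussian mechanism then has $\epsilon\le3\kappa+\sqrt{12\kappa\ln(1/\delta)}$, which suffices.

Suppose $\kappa>1$, and let $\mu$ be centered optimal noise. Put $s=\lceil\sqrt{8\ln(1/\delta)}\rceil\ge4$ and $N=s^2$. Let $\nu$ be the law of $(Z_1+\dots+Z_N)/s$, with the $Z_t\sim\mu$ independent. Then $\nu\in\mathcal F(c)$.

Fix $u$, put $w=Wu$, and let
$$\ell_t=\ln\frac{d\mu_u}{d\mu}(Z_t-w).$$
We have $\mathbb E\,\ell_t\le\kappa$. The negative part of $\ell_t$ has expectation at most $1/e$, because $y\ln(1/y)\le1/e$. Hence its positive part has expectation at most $2\kappa$.

Call $t$ good if $\ell_t\le8\kappa$. By Markov's inequality, this has probability at least $3/4$. By Hoeffding's inequality, fewer than $N/2$ indices are good with probability at most $e^{-N/8}\le\delta$.

When at least $N/2$ indices are good, choose $s$ of them uniformly and subtract $w$ from the corresponding $Z_t$. This subtracts exactly $w$ from $\sum_tZ_t/s$. Given the $Z_t$, any particular set is chosen with probability at most $\binom{\lceil N/2\rceil}{s}^{-1}$, and only if all its indices are good. On the event that $t$ is good, the sub-probability law of $Z_t-w$ is at most $e^{8\kappa}\mu$. Summing over the possible sets, the sub-probability law of the modified tuple has density at most
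$$\binom Ns\binom{\lceil N/2\rceil}{s}^{-1}e^{8\kappa s}\le\Big(\frac N{N/2-s}\Big)^se^{8\kappa s}\le4^se^{8\kappa s}$$
with respect to $\mu^{\otimes N}$. The last step uses $s\le N/4$.

Therefore $\nu_u(E)\le e^{10\kappa s}\nu(E)+\delta$ for all $u$ and $E$. Since $s\le4\sqrt{\ln(1/\delta)}$, we conclude that $\epsilon^*(\delta)\le40\kappa\sqrt{\ln(1/\delta)}$. ∎
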